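\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}

\title{Teaching Circuits of Any Size from a Small Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A teacher can make an intractable learning problem tractable. We show that it can also remove almost all dependence of the sample size on the complexity of the target. In the IMPACT model of Trimbach and Littman, a teacher shows subsets of one random sample to a learner, which fits a single AND or OR gate in each round and keeps it as a new attribute. Their bound for a circuit with $N$ gates on $n$ inputs is $O(N^2\log(1/\delta)/\epsilon^2)$ examples. We prove that $O\big((n\log n+\log^6(N/\epsilon)+\log(1/\delta))/\epsilon\big)$ examples suffice for the same learner, under every distribution and however it chooses among consistent gates. The teacher is efficient, changes no labels and receives no feedback, and the number of rounds stays linear in $N$. For $n\le N\le \epsilon\,2^{n^{1/6}}$ the sample size does not depend on $N$ and is optimal up to a factor of $O(\log n)$. With enough rounds, every Boolean function can be taught from polynomially many examples.
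\end{abstract}

\section{Introduction}

In the PAC model \citep{valiant}, a complicated concept is costly in two ways. Finding a good hypothesis may take too long, as it does for circuits and automata under cryptographic assumptions \citep{kv}. Even with unlimited time, the number of examples must grow with the size of the concept \citep{ehkv}.

\citet{tl} introduced the IMPACT model to address the first cost. A teacher who knows the target draws a sample and shows a subset of it in each of a series of rounds. The learner fits a simple hypothesis to each subset and may build on it later. Their main result is that polynomial-size circuits can be taught in this way. For a circuit with $N$ gates, they give a bound of $O(N^2\log(1/\delta)/\epsilon^2)$ examples for error $\epsilon$ and failure probability $\delta$.

We show that a teacher in this model can nearly eliminate the second cost as well. On $n$ input bits,
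\[
O\!\left(\frac{n\log n+\log^6(N/\epsilon)+\log(1/\delta)}{\epsilon}\right)
\]
examples suffice. For instance, at constant error and confidence, a circuit of size $n^{10}$ can be taught from $O(n\log n)$ examples. The earlier bound is $O(n^{20})$, and a learner with no teacher needs more than $n^{10}$ examples however long it runs. We also prove that every teacher needs $\Omega((n+\log(1/\delta))/\epsilon)$ examples.

Such a bound would be easy for a learner that had agreed to decode a circuit from the sequence of subsets. Our learner has agreed to nothing. In each round it may return any gate consistent with what it is shown, and it may choose that gate maliciously. It also has far more gates than it needs to memorize the sample. The teacher must therefore leave it no choice in almost every round. To do so, the teacher sets aside part of the sample and gives each wire a recognizable pattern there, which serves as the address of that wire. On the rest of the sample, the wires carry out the target computation. Only the few rounds in which the learner has a choice contribute to the sample complexity.

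\section{Related Work}

Models of teaching differ in what they let the teacher do to the data. \citet{rs} teach a circuit with one lesson per gate, and their teacher relabels the examples with the value of that gate. Chain-of-thought supervision \citep{joshi} similarly reveals intermediate values. \citet{hmm} show that its sample complexity need not depend on the length of the computation. Their bounds do depend on the dimension of the class of step functions, which in our setting would have to describe the whole circuit.

A second kind of teacher keeps the labels and chooses the training distribution. \citet{pds} show that a target-dependent distribution makes every circuit learnable from $\mathrm{poly}(n,N,1/\epsilon)$ examples. The distribution encodes the circuit, and a specially built network decodes it.

A third kind of teacher can only discard examples. This is the teacher of \citet{tl}, which is the closest earlier work. We keep their model and their learner for Boolean circuits. We also use two of their ideas: showing the examples on which a gate agrees with the label, and moving negations to the inputs. \citet{ma} observed that discarding examples can beat the usual statistical rate, for Gaussian means and for thresholds on a line, and \citet{bb} develop this further for statistical estimation. In those works the teacher knows the learner's estimation rule. We follow \citet{gk} in requiring success for every consistent learner.

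Our proof borrows several other ideas. Lemma~\ref{lem:present}(a) is a form of the rectangle argument of \citet{kw}. Lemma~\ref{lem:dichotomy} follows the hard-core lemma of \citet{imp} and its connection with boosting \citep{freund,ks}. Masking wires, and taking the XOR of several generators so that a few wires reveal little, are ideas from private circuits \citep{isw}. The final counting step is Occam's razor \citep{behw}.

\section{Problem Descriptions}

The domain is $\{0,1\}^n$, with $n\ge2$. A \emph{circuit} has AND and OR gates of fan-in two and unrestricted fan-out. Negations are free, and the \emph{size} of a circuit is its number of gates. We always implement $a\oplus b$ by the three gates $a\wedge\neg b$, $\neg a\wedge b$ and their OR.

We consider the three problems of \citet{tl}. In the \emph{Boolean Formulae} problem, as they define it, the target is any circuit of size at most $N$. We assume $N\ge2$ but do not require $N$ to be polynomial in $n$. In the \emph{Threshold Circuits} problem, each gate of the target tests whether at least a given number of its inputs equal $1$. In the \emph{Acyclic Deterministic Finite State Automata} problem, the target is the set of $n$-bit strings accepted by such an automaton. We solve the first problem and reduce the other two to it.

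\section{A Framework for Teaching Every Consistent Learner}

The teacher is given a circuit $C$ for the target $f$, and $m$ examples drawn independently from an unknown distribution $\D$. Let $S$ be the set of distinct points drawn. The teacher outputs a \emph{curriculum} $S_1,\dots,S_R\subseteq S$. Every point is shown with its true label, and the order within a round plays no role.

The learner starts with the \emph{attributes} $x_1,\dots,x_n$. A \emph{literal} is an attribute or its complement, and $\pm a$ stands for either $a$ or $\neg a$. A \emph{gate} is $c\wedge d$ or $c\vee d$ for literals $c,d$. The two literals may come from the same attribute, so constants and literals count as gates. In round $t$, the learner chooses a gate $h_t$ that agrees with $f$ on $S_t$ and adds it to its attributes. Such a gate can be found by exhaustive search. The output is $h_R$, and its error is $\Pr_{x\sim\D}[h_R(x)\ne f(x)]$.

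A \emph{run} is any sequence of such choices. A curriculum is \emph{valid} if a consistent gate exists in every round, whatever the earlier choices were. We ask for a valid curriculum on which \emph{all} runs have small error. The curriculum is fixed before the first round, so the teacher receives no feedback.

\section{Algorithms and Analyses}

\begin{theorem}\label{thm:main}
There are an absolute constant $c_0$ and a randomized teacher with the following property. Let $f$ be computed by a circuit $C$ of size at most $N$, let $\D$ be any distribution, let $\epsilon,\delta\in(0,1)$, and let
\[
m\ \ge\ \frac{c_0}{\epsilon}\left(n\log n+\log^6\frac N\epsilon+\log\frac1\delta\right).
\]
Given $C$ and $m$ examples, the teacher runs in expected time $\mathrm{poly}(n,N,m)$ and outputs a valid curriculum with $O(N+n+\log^5m)$ rounds. With probability at least $1-\delta$ over the sample, every run has error at most $\epsilon$.

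If $N\le4^n$, the same conclusion holds for $m\ge c_0(n^6+\log(1/\delta))/\epsilon$.
\end{theorem}

Every Boolean function has a circuit of size at most $4^n$, so the last sentence applies to all targets. Throughout the proof,
\[
L=\big\lceil\log_2\big(nN\min\{m,2^n\}\big)\big\rceil .
\]
Figure~\ref{fig:teacher} lists the stages of the teacher. We begin with the tools that they share.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\begin{enumerate}
\item \textbf{Key stage}, $O(n)$ rounds. Teach a short hash of the input.
\item \textbf{Generator stage}, $O(L^4)$ rounds. Choose a region $A_\theta$ of the sample. Teach bits that look random on it and vanish outside it.
\item \textbf{Mask stage}, $O(N+n)$ rounds. Expand these bits into many masks.
\item \textbf{Data stage}, $O(N+n)$ rounds. Teach $C$ with new masks on every wire.
\item \textbf{Repair stage}, $O(L^5)$ rounds. Correct the remaining sample points.
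\end{enumerate}
\end{minipage}}
\caption{The teacher. If it finds no suitable region in stage 2, it obtains a small circuit that fits the whole sample, and it omits stages 2--4.}
\label{fig:teacher}
\end{figure}

The \emph{agreement set} of a function $g$ is $\{x\in S:g(x)=f(x)\}$. We say that $h$ \emph{dominates} $g$ on $T\subseteq S$ if $h$ is correct at every point of $T$ where $g$ is correct. Equivalently, $h\ge g$ on the positive points of $T$ and $h\le g$ on its negative points. When $T$ is not mentioned, it is $S$.

To \emph{offer} a gate $g$, the teacher finds, among the gates that dominate $g$, one with a largest agreement set, and shows that set. It breaks ties by a fixed rule. Every round of our curriculum is an offer.

\begin{lemma}\label{lem:offer}
A sequence of offers is a valid curriculum. The attribute obtained in each round dominates the offered gate, and its values on $S$ are the same in all runs.
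\end{lemma}

\begin{proof}
By induction, the current attributes have the same values on $S$ in all runs, so the teacher can carry out the offer. The gate $h$ that it finds is consistent with the set shown. The agreement set of any other consistent gate $h'$ contains that of $h$, so $h'$ also dominates $g$. By maximality the two sets are equal, and hence $h'=h$ on $S$.
\end{proof}

Thus the teacher can simulate any sequence of offers before making it. It cannot always obtain the gate it offered, because a dominating gate is always available to the learner if one exists. We need two ways of presenting a circuit despite this. The first doubles its wires. The second is to \emph{copy} it: offer its gates in order, with each wire replaced by the attribute obtained for it. A point of $S$ is \emph{spoiled} by a copy if some attribute obtained differs there from the corresponding wire.

\begin{lemma}\label{lem:present}
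Let $G$ be a circuit of size $s$ whose inputs are current attributes.
\begin{enumerate}
\item[(a)] With $2s$ offers, the teacher can obtain literals that dominate $w$ and $\neg w$, for every wire $w$ of $G$. If $G$ agrees with $f$ on $S$, one more offer gives a hypothesis that agrees with $f$ on $S$.
\item[(b)] There is an efficiently constructible circuit of size $O(s)$ over the current attributes that, for each $x\in S$, decides whether copying $G$ would spoil $x$, and outputs $f(x)$ if so.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By De Morgan's laws, a monotone circuit of size $2s$ on the current literals computes all wires of $G$ and their complements. Offer its gates in order. Domination is transitive and is preserved by AND and OR, so each attribute obtained dominates its wire. A literal that dominates $f$ equals $f$ on $S$, and the last round offers this literal.

(b) Evaluate both $G$ and the gates that the teacher finds when it simulates the copy, and locate the first position where they differ. All earlier values agree, so the gate offered at this position has the value of the wire of $G$. The attribute obtained differs from the offered gate and dominates it. Its value is therefore $f(x)$.
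\end{proof}

The key stage uses the following result of \citet{spielman}. For every $n$, one can construct in polynomial time a circuit of size $O(n)$ that encodes $n$ bits by $O(n)$ bits, so that any two codewords differ in at least a fixed positive fraction of their coordinates.

\begin{lemma}\label{lem:key}
With $O(n)$ offers, the teacher can obtain $b=O(L)$ literals such that any two points of $S$ with different labels differ on one of them.
\end{lemma}

\begin{proof}
For any set of pairs of distinct points, some coordinate of the code separates a fixed fraction of the pairs. Choosing greedily gives $O(L)$ coordinates that separate all pairs in $S$. Apply Lemma~\ref{lem:present}(a) to the encoder, and take the literals that dominate these coordinates and their complements. If $x$ is positive and $x'$ is negative, then a chosen coordinate or its complement is $1$ at $x$ and $0$ at $x'$. The literal that dominates it has the same two values.
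\end{proof}

We may assume $b\ge1$. The \emph{key} $\kappa(x)$ is the string of values of these literals. We read it either as an integer in $[0,2^b)$ or as an element of $\F_{2^b}$. On $S$, the key determines the label. The $O(n)$ attributes present after the key stage are the \emph{base attributes}.

\subsection{Boolean Formulae}

We now describe the other four stages and prove Theorem~\ref{thm:main}. Put
\[
M=4n+8N,\qquad k=\lceil\log_2M\rceil,\qquad \Delta=288k,\qquad \eta=2^{-87}.
\]
Let $K$ be a sufficiently large even constant times $L$.

\subsubsection*{The generator stage}

For $0\le\theta\le2^b$, let $A_\theta=\{x\in S:\kappa(x)<\theta\}$. A \emph{generator} for $\theta$ is specified by polynomials $p_1,\dots,p_\Delta$ of degree less than $K$ over $\F_{2^b}$. It is the following circuit over the base attributes. First it computes the bits
\[
\tau_e(x)=[\kappa(x)<\theta]\wedge\big(\text{first bit of }p_e(\kappa(x))\big),\qquad 1\le e\le\Delta .
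\]
Each polynomial has its own subcircuit, which uses Horner's rule. The coefficients enter as constant gates, so the wiring does not depend on them. The bits $\tau_e$ are then divided into $72k$ \emph{groups} of four, and the output $\sigma_i$ is the XOR of group $i$. The size of the generator is $O(\Delta Kb^2)=O(L^4)$.

We call the base attributes, the wires of the comparison and the wires of the polynomial subcircuits \emph{opaque}. A wire in the subcircuit for $p_e$ is \emph{attached} to $e$. The bits $\tau_e$ and the wires strictly between them and the outputs $\sigma_i$ are \emph{mixing wires}. We use the same names for the attributes obtained by copying the generator. From now on, ``spoiled'' refers to this copy. At an unspoiled point, each of these attributes equals its wire.

A \emph{cell} is specified as follows. Choose at most three opaque wires, let $I$ be the set of indices to which they are attached, and prescribe the values of these wires and of $\tau_e$ for $e\in I$. The cell consists of the points of $A_\theta$ where the wires take the prescribed values. Its \emph{slice} is the set of vectors $\tau\in\F_2^\Delta$ with the prescribed coordinates in $I$. Since $|I|\le3$ and each group has four bits, $\sigma$ takes every value on every slice.

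\begin{definition}
Let $\mu$ be a distribution on $A_\theta$, and call a cell \emph{large} if its $\mu$-mass is at least $2^{-11}$. A generator together with $\mu$ is an \emph{address system} if the following holds. For every large cell, every system of at most $72$ affine equations in $\tau$ that is solvable in its slice, and each of the two labels, the cell contains an unspoiled point $x$ with that label such that $\tau(x)$ solves the system.
\end{definition}

Address systems will be used only through the next observation.

\begin{claim}\label{cl:witness}
Suppose that $h$ dominates $g$. In an address system, take a large cell and at most $72$ affine equations solvable in its slice. Then $g$ and $h$ cannot take opposite constant values on the unspoiled points of the cell that solve the equations.
\end{claim}

\begin{proof}
Otherwise, one of these points has label equal to the value of $g$. There $g$ is correct and $h$ is wrong.
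\end{proof}

An address system need not exist. The next lemma shows that when the teacher fails to find one, the labels in the region are easy to compute.

\begin{lemma}\label{lem:dichotomy}
For each $\theta$, the teacher can find in expected polynomial time either an address system for $\theta$, or a circuit of size $O(L^5)$ over the base attributes that agrees with $f$ on $A_\theta$.
\end{lemma}

\begin{proof}
We may assume that $A_\theta$ is nonempty. Fix a distribution $\mu$ on it. A \emph{weak predictor} is a circuit of size $O(L^4)$ over the base attributes that is correct with $\mu$-probability at least $(1+\eta)/2$. We first find either a weak predictor or an address system with this $\mu$.

Call a key \emph{heavy} if its mass exceeds $\eta^2/K$, and \emph{light} otherwise. There are at most $K/\eta^2$ heavy keys. If their total mass is at least $\eta$, then a table of their labels, with the better constant elsewhere, is a weak predictor. So suppose that their total mass is less than $\eta$.

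Draw $p_1,\dots,p_\Delta$ independently and uniformly, simulate the copy of the generator, and apply three tests.
\begin{enumerate}
\item[(i)] If the spoiled points have mass at least $\eta$, use Lemma~\ref{lem:present}(b) on them and the better constant elsewhere. This is a weak predictor.
\item[(ii)] If the masses of the two labels in some cell differ by at least $\eta$, predict the majority label inside the cell and the majority label outside it. This is a weak predictor.
\item[(iii)] If the generator and $\mu$ form an address system, return it.
\end{enumerate}
If no test succeeds, draw again. The number of choices of a cell, a system of equations and a label is
\begin{equation}\label{eq:count}
O\big((n+\Delta Kb^2)^3\big)\cdot2^{72(\Delta+1)}\ \le\ 2^{K-1},
\end{equation}
by the choice of $K$. In particular, the tests take polynomial time. We show that each draw succeeds with probability at least $1/2$.

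Fix one of the choices counted in \eqref{eq:count}, and condition on the polynomials $p_e$ with $e\in I$. This determines the cell. Let $T$ be the set of its points that have the chosen label and a light key, and suppose that $\mu(T)\ge2^{-13}$. For each key $z$ occurring in $T$, let $w_z$ be the mass of the points of $T$ with that key. Let $Y_z$ indicate that the value of $\tau$ at this key solves the system.

At these keys, the values of $\tau$ are uniform on the slice and $K$-wise independent. Hence $Y=\sum_zw_zY_z$ has mean at least $2^{-13}2^{-72}=4\eta$. Its $K$th central moment is the same as for fully independent $Y_z$. Since $\sum_zw_z^2\le\eta^2/K$, symmetrization and Khintchine's inequality give
\[
\mathbf E\,(Y-\mathbf EY)^K\le\Big(K\sum_zw_z^2\Big)^{K/2}\le\eta^K .
\]
By Markov's inequality, $\Pr[Y<2\eta]\le2^{-K}$. By \eqref{eq:count}, with probability at least $1/2$ we have $Y\ge2\eta$ for every choice with $\mu(T)\ge2^{-13}$.

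Suppose that this event occurs and that tests (i) and (ii) fail. For every large cell and either label, $\mu(T)\ge(2^{-11}-\eta)/2-\eta\ge2^{-13}$. The solutions in $T$ then have mass at least $2\eta$, whereas the spoiled points have mass less than $\eta$. So test (iii) succeeds.

It remains to boost. Give every point of $A_\theta$ weight $1$, and apply the procedure to the normalized weights. Stop if it returns an address system. Otherwise multiply the weight of each point by $1-\eta/2$ if the predictor is correct there and by $1+\eta/2$ if not, and repeat. After $s$ steps, the total weight is at most $|S|(1-\eta^2/2)^s$. A point where at least half of the predictors are wrong has weight at least $(1-\eta^2/4)^s$. For some $s=O(L)$ no such point can exist, and the majority of the predictors is the required circuit.
\end{proof}

The teacher applies Lemma~\ref{lem:dichotomy} to $\theta=1,2,\dots,2^b$ until it obtains an address system. This search uses no rounds. If it never obtains one, the last circuit agrees with $f$ on all of $S$, and the teacher goes directly to the repair stage.

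Otherwise, fix the first $\theta$ that gives an address system. The teacher also has a circuit of size $O(L^5)$ that is correct on $A_{\theta-1}$; for $A_0=\emptyset$ any constant will do. The points of $A_\theta\setminus A_{\theta-1}$ share one key and hence one label. Adding a test for this key gives a circuit $E$ of size $O(L^5)$ that is correct on $A_\theta$. Thus the region both carries an address system and is cheap to repair.

The teacher now copies the generator. Let $B$ be the set of unspoiled points of $S\setminus A_\theta$. On $B$ we have $\tau=0$.

\subsubsection*{The mask stage}

Divide $\sigma$ into two halves of $36k$ coordinates, and divide $\tau$ accordingly. Choose distinct $\xi_1,\dots,\xi_M\in\F_{2^k}$. Let $\alpha_i$ be the linear form on the first half of $\sigma$ with coefficient vector
\[
(1,\xi_i,\dots,\xi_i^{35})\in\F_{2^k}^{36}\cong\F_2^{36k}.
\]
Let $\beta_i$ be the same form on the second half. By the Vandermonde determinant, any $36$ or fewer of the $\alpha_i$ are linearly independent, and likewise for the $\beta_i$. The $i$th \emph{mask} is $r_i=\alpha_i\oplus\beta_i$. Its three \emph{mask attributes} are $\alpha_i\wedge\neg\beta_i$, $\neg\alpha_i\wedge\beta_i$ and $r_i$.

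To compute the masks, divide each half into $36$ blocks of $k$ coordinates. Build all nonzero forms on each block by adding one coordinate at a time. Then obtain each $\alpha_i$ and $\beta_i$ by adding its nonzero parts, and finally obtain $r_i$. This uses $O(M)$ XORs, each of two forms with disjoint nonempty supports.

The teacher offers these gates in order. It skips a gate if that function of $\sigma$, or its complement, is already available. Each offered gate is a function of two linear forms and depends on at least two coordinates of $\sigma$.

\begin{lemma}\label{lem:mask}
In every run, each round of the mask stage gives the intended function of the attributes $\sigma$, on all of $\{0,1\}^n$.
\end{lemma}

\begin{proof}
Call a literal \emph{clean} if it comes from some $\sigma_i$ or from an earlier round of this stage. By induction, clean literals are the intended functions of $\sigma$. Let $g$ be the offered gate, and let $h$ be a gate on literals $c,d$ that dominates it.

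Take a heaviest cell on the opaque wires among $c,d$. Its mass is at least $2^{-4}$, so it is large. Replace these opaque wires by their values in the cell. Then $g$ and $h$ together depend on at most six linear forms in $\tau$. If they differed at a vector of the slice, prescribing the values of these forms would contradict Claim~\ref{cl:witness}. Hence $g=h$ on the slice.

If $c$ and $d$ are both clean, this is an identity between functions of $\sigma$, and we are done. To exclude the other cases, note that a mixing wire of group $i$ is not identically $\pm\sigma_i$. It therefore has a value that is compatible with both values of $\sigma_i$.

Suppose that $d$ is clean and $c$ is not. Whether $c$ is opaque or mixing, it can be held fixed while $\sigma$ takes every value. Then $g$ is a constant or $\pm d$, contrary to the choice of $g$.

Suppose that neither is clean. If one is opaque, or if both are mixing wires of the same group, then $h$ depends on at most one group on the slice. But $g$ depends on at least two. If they are mixing wires of different groups, then both can be held fixed while $\sigma$ takes every value. This would make $g$ constant.
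\end{proof}

We call an attribute \emph{one-sided} if it is a mixing wire, some $\sigma_i$, or an attribute of the mask stage other than a mask attribute. At unspoiled points, a one-sided attribute is a function of at most two linear forms in one half of $\tau$. On $B$, all one-sided attributes and mask attributes are constant, and all masks are $0$.

\subsubsection*{The data stage}

Write $C$ as a monotone circuit with at most $2N$ gates on the $2n$ input literals. An input literal is \emph{live} if no constant dominates it on $B$. Replace each other input literal by a constant that dominates it on $B$, and propagate the constants.

The teacher first gives each live literal $\ell$ a \emph{reader}, which takes two rounds and uses two new masks $r,r'$.
\begin{itemize}
\item If $\mu(\ell=0)\ge1/2$, it offers $\ell\vee r$, obtains an attribute $y$, and offers $y\wedge\neg r'$.
\item Otherwise it offers $\ell\wedge\neg r$, obtains an attribute $y$, and offers $y\vee r'$. We call this a \emph{dual} reader. Its gates are the complements of those of an ordinary reader for $\neg\ell$.
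\end{itemize}
The second attribute is the output of the reader.

The teacher then treats the remaining gates in order. Suppose that a gate applies $\circ\in\{\wedge,\vee\}$ to wires represented by earlier outputs $w_1,w_2$. Using four new masks, which we call $\rho_1,\rho_1',\rho_2,\rho_2'$ here, the teacher offers the five gates
\[
y_1=w_1\vee\rho_1,\quad o_1=y_1\wedge\neg\rho_1',\quad
y_2=w_2\vee\rho_2,\quad o_2=y_2\wedge\neg\rho_2',\quad o_1\circ o_2 .
\]
These form a \emph{gadget}, whose output is the last gate. At most $M$ masks are used in all. The attributes obtained in this stage are \emph{data attributes}.

\begin{lemma}\label{lem:data}
In every run, the first round of each reader gives $j\vee r$, or $\neg(j\vee r)$ for a dual reader. Here $j$ is an opaque literal whose wire value satisfies $\mu(j=0)\ge2^{-6}$. Every other round of the data stage gives exactly the offered gate, as a function on $\{0,1\}^n$.
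\end{lemma}

\begin{proof}
Fix a run and use induction on the round. Let $g$ be the offered gate, and let $h$ be a gate on literals $c,d$ that dominates it. If $g$ belongs to a dual reader, complement $f,g,h$ and $\ell$. This preserves domination, liveness and the address system, so we may treat the reader as ordinary. We also describe the attributes of earlier dual readers by their complements, which leaves the set of literals unchanged.

The \emph{source} of a reader is $\ell$ during its first round and $j$ afterwards. A \emph{unit} is a reader or a gadget, together with the mask attributes of its masks. An unused mask forms a unit by itself. Each unit has at most four masks and is fed by at most two other units. The output of a completed reader or gadget can be set to either value by its own masks alone, because $(w\vee r)\wedge\neg r'$ is $1$ when $(r,r')=(1,0)$ and is $0$ when $r'=1$.

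\medskip\noindent
\emph{Step 1: choosing a cell.}
If $g$ belongs to a reader, or applies a mask to the output of a reader, call the source of that reader the \emph{anchor}. Otherwise there is no anchor. List the anchor, if any. For each of $c,d$, also list the literal itself if it is opaque, or else the source of its unit if there is one. The list involves at most three opaque wires.

Among the cells on these wires in which the anchor, if any, is $0$, take a heaviest one. Apart from the anchor, at most five bits are prescribed. So the cell has mass at least $2^{-6}$ in the first round of a reader, and at least $2^{-11}$ in every case.

Define the \emph{free model} as follows. Treat all the $\alpha_i$ and $\beta_i$ as independent Boolean variables. Give the listed opaque wires their values in the cell, and give the other opaque wires arbitrary fixed values. Then $g$, the mask attributes and the data attributes become functions of these variables. We write $\equiv$ for equality in the free model. A function \emph{depends on} mask $i$ if it depends on $\alpha_i$ or $\beta_i$.

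The gate $g$ is nonconstant in the free model. For a reader this holds because its source is $0$. For a gadget it holds because $w_1$ and $w_2$ each take both values and the masks are new.

\medskip\noindent
\emph{Step 2: realizing assignments in the sample.}
Take any assignment in the free model. Let $Q$ be the set of units that contain $g$, $c$ or $d$. Let $Q'$ be the set of completed units outside $Q$ that feed a unit of $Q$. Then $|Q|\le3$ and $|Q'|\le6$.

For the masks of $Q$, prescribe $\alpha_i$ and $\beta_i$ as in the assignment. For each unit of $Q'$, prescribe them so as to set its output to its value under the assignment. This gives at most $72$ equations on at most $36$ masks. By linear independence, they are solvable in the slice.

Consider an unspoiled point of the cell that solves these equations. There the masks of $Q$, the sources in $Q$ and the outputs of $Q'$ all have the same values as under the assignment. Following the order of the rounds, so do $g$ and all existing attributes in $Q$.

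Apply the same argument to $g$ alone. Since $g$ is nonconstant and uses only the masks $r_i$ themselves, we can set it to either value by prescribing at most $12$ of the $r_i$.

\medskip\noindent
\emph{Step 3: $h\equiv g$.}
Suppose that $c$ is one-sided and nonconstant on the slice. One value of $c$ determines $h$, namely $0$ if $h$ is an AND and $1$ if it is an OR. Impose this value by at most two equations in the half of $\tau$ on which $c$ depends. Set $g$ to the value opposite to $h$ by prescribing at most $12$ of the $r_i=\alpha_i\oplus\beta_i$. The combined system is solvable in the slice, since the relevant forms in the other half can still take any values. This contradicts Claim~\ref{cl:witness}. The same argument applies to $d$.

Thus each of $c,d$ either lies in a unit or is constant on the unspoiled points of the cell. In the second case we give it that constant value in the free model, so $h$ is defined there too. If $h$ and $g$ differed at some assignment, Step 2 would contradict Claim~\ref{cl:witness}. Hence $h\equiv g$.

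\medskip\noindent
\emph{Step 4: identifying $c$ and $d$.}
In the free model, the first attribute of a reader is constant or equals its mask. Call every other data attribute \emph{proper}. A proper attribute depends on the mask applied in its round, or on both $\rho_1'$ and $\rho_2'$ if it is the output of a gadget. No earlier data attribute depends on that mask in the first case, or on both masks in the second. So distinct proper attributes are inequivalent, even up to complement. There are now three cases.

\smallskip
\emph{Case A: $g=o_1\circ o_2$.}
The gate $g$ depends on $\rho_1'$ and $\rho_2'$. The only candidates for $c,d$ that depend on $\rho_e'$ are $o_e$ and the mask attributes of $\rho_e'$. These two lists are disjoint, so $c$ and $d$ come one from each. The gate $g$ also depends on $\rho_1$ and $\rho_2$, and within the two lists only $o_e$ depends on $\rho_e$. Hence $h$ is a gate on $o_1$ and $o_2$. This pair takes all four values in the free model, so $h$ and $g$ have the same truth table.

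\smallskip
\emph{Case B: $g=a\vee\rho$ or $g=a\wedge\neg\rho$, where $a$ is a data literal and $\rho$ is a new mask.}
The literal $a$ is nonconstant, so $g$ depends on $\rho$ and on some other mask. The only candidates that depend on $\rho$ are its mask attributes, and they depend on nothing else. So exactly one of $c,d$, say $d$, comes from a mask attribute of $\rho$. Fix the other variables so that $g$ becomes $\pm\rho$. Then $\rho$ is a function of $d$, which gives $d=\pm\rho$. Setting $\rho=0$ shows that $a$ is a function of $c$, so $c\equiv\pm a$.

If $a$ is proper, it depends on at least two masks. When $a$ is the output of a reader, this uses the fact that the anchor is $0$. Then $c$ is also proper, and therefore $c=\pm a$.

Otherwise $a=j\vee r$ is the first attribute of the reader for some $\ell$, and $a\equiv r$. Then $c=\pm a$ or $c=\pm r$. In the second case, $h$ is constant on $B$. But on $B$, the gate $h$ dominates $g=a$, and $a$ dominates $\ell\vee r=\ell$. This contradicts the liveness of $\ell$.

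So $h$ is a gate on $a$ and $\rho$. This pair takes all four values in the free model, so $h$ and $g$ have the same truth table.

\smallskip
\emph{Case C: $g=\ell\vee r$ begins a reader.}
Here $g\equiv r$, so one of the literals, say $d$, comes from a mask attribute of $r$. Since $\ell$ is live, $h$ is not constant on $B$. Hence $c$ is an opaque literal or a data literal. It does not depend on $r$, so $h\equiv r$ leaves two possibilities: $h=c\vee r$ with $c\equiv0$, or $h=c\wedge r$ with $c\equiv1$. The second is constant on $B$ and is excluded.

If $c$ were a data literal, it would be $\pm(j'\vee\tilde r)$, from the first round of an earlier reader, because proper attributes are nonconstant. Take a heaviest cell on $j'$ and $\ell$ in which $j'=0$. It is large by the induction hypothesis. In this new cell, prescribe $r=0$, and prescribe $\tilde r$ so that $c$ differs from $\ell$. Then $h\ne g$, contrary to Claim~\ref{cl:witness}.

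Thus $c$ is opaque. It is $0$ on the cell of Step 1, which has mass at least $2^{-6}$, and we take $j=c$.
\end{proof}

Let $F$ be the attribute, or the constant, that represents the output of the monotone circuit. On $B$ all masks vanish. There the output of each reader dominates its literal, and each gadget computes $w_1\circ w_2$. By monotonicity, $F$ dominates $f$ on $B$. That is, $F=f$ on $B$.

\subsubsection*{The repair stage}

Consider the following circuit over the current attributes. On a spoiled point, it outputs the label given by Lemma~\ref{lem:present}(b). On any other point, it outputs $E$ if the key is less than $\theta$, and $F$ otherwise. This circuit has size $O(L^5)$ and agrees with $f$ on $S$. If no address system was found, the teacher already has a circuit with these two properties. In either case, it presents the circuit by Lemma~\ref{lem:present}(a).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
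The curriculum is valid by Lemma~\ref{lem:offer}. It has
\[
R=O(N+n+L^5)=O(N+n+\log^5m)
\]
rounds. It is found in expected polynomial time, since only $2^b=2^{O(L)}$ thresholds are tried. In every run, $h_R$ agrees with $f$ on $S$.

Fix $C$ and $m$. We count the functions that can occur as $h_R$, over all samples, all outcomes of the teacher's coins and all runs. Describe a run by the following data.
\begin{itemize}
\item The lengths of the stages and the positions of the attributes $\sigma_i$. These take $O(L^2)$ bits.
\item The gates chosen in the key stage. These take $O(n\log n)$ bits.
\item The gates chosen in the generator and repair stages. There are $O(L^5)$ of them, and each takes $O(\log(n+R))=O(L)$ bits.
\item For each input literal, the constant that replaces it, or the type and the source of its reader. There are $O(n+L^4)$ opaque attributes, so these take $O(n\log(n+L))$ bits.
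\end{itemize}
By Lemmas~\ref{lem:mask} and~\ref{lem:data}, these data and $C$ determine every attribute as a function on $\{0,1\}^n$. Hence $h_R$ lies in a family $\mathcal F$ that does not depend on the sample and satisfies
\[
\ln|\mathcal F|=O(n\log n+L^6).
\]
The probability that some member of $\mathcal F$ with error greater than $\epsilon$ fits the sample is at most $|\mathcal F|e^{-\epsilon m}$. It therefore suffices to have $\epsilon m\ge\ln|\mathcal F|+\ln(1/\delta)$.

Now $L\le\log_2n+\log_2(N/\epsilon)+\log_2(\epsilon m)+1$, so
\[
\ln|\mathcal F|=O\big(n\log n+\log^6(N/\epsilon)+\log^6(\epsilon m)\big).
\]
For large enough $c_0$, the last term contributes at most $\epsilon m/2$. The other two terms and $\ln(1/\delta)$ also contribute at most $\epsilon m/2$ in total. This proves the first bound. If $N\le4^n$, then $L=O(n)$ and $\ln|\mathcal F|=O(n^6)$, which proves the second.
\end{proof}

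\subsection{Threshold Circuits}

A threshold gate with $s$ inputs can be computed by $O(s)$ AND and OR gates, by adding its inputs in a balanced tree and comparing the sum with the threshold. Theorem~\ref{thm:main} therefore applies with $N=O(W)$ to a threshold circuit with $W$ wires, whatever its depth. For polynomial $W$, the sample size is
\begin{equation}\label{eq:poly}
O\!\left(\frac{n\log n+\log^6(1/\epsilon)+\log(1/\delta)}{\epsilon}\right).
\end{equation}
\citet{tl} use a perceptron learner for this problem. Our bound is for the AND/OR learner.

\subsection{Acyclic Deterministic Finite State Automata}

Consider an automaton with $s$ states. For each state and each position, introduce a wire that says whether the rest of the input is accepted from that state. The current input bit selects this wire from two wires of the next position, at a cost of three gates. Theorem~\ref{thm:main} thus applies with $N=O(sn)$, again with the AND/OR learner, and gives \eqref{eq:poly} for polynomial $s$. The reduction also works for automata with cycles.

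\subsection{Lower Bounds}

Some dependence on $n$ must remain, and the number of rounds cannot be reduced in general.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le1/8$ and $\delta<1/2$. Consider any teacher whose curricula are valid and for which, with probability at least $1-\delta$, every run has error at most $\epsilon$.
\begin{enumerate}
\item[(a)] For the target $x_1\vee\dots\vee x_n$ and some distribution, the teacher needs $\Omega((n+\log(1/\delta))/\epsilon)$ examples, however many rounds it uses.
\item[(b)] For all sufficiently large $N\le2^n/n$, there are a target of size at most $N$ and a distribution for which it needs $\Omega(N)$ rounds, however many examples it has.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put mass $1-4\epsilon$ on the zero vector and mass $4\epsilon/n$ on each unit vector. Call $x_i$ \emph{unseen} if the $i$th unit vector is not in the sample. Substituting $0$ for the unseen variables in a consistent gate gives another consistent gate. So there is a run in which no hypothesis depends on an unseen variable. Its output is wrong either at zero or at all unseen unit vectors. If more than half of the variables are unseen, its error exceeds $\epsilon$.

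If $m\le n/(16\epsilon)$, the expected number of nonzero examples is at most $n/4$. By Markov's inequality, more than half of the variables are then unseen with probability at least $1/2$. If $m<\ln(1/\delta)/(8\epsilon)$, all variables are unseen with probability $(1-4\epsilon)^m\ge e^{-8\epsilon m}>\delta$.

(b) Every function of $q$ bits has a circuit of size $O(2^q/q)$ \citep{lupanov}. So we can choose $q\le n$ with $2^q/q=\Omega(N)$ such that all these functions have size at most $N$. Use the uniform distribution on $\{0,1\}^q\times\{0\}^{n-q}$. On this set, at most $R$ rounds can produce $2^{O(R\log(q+R))}$ functions. Each is within error $1/4$ of at most $2^{0.82\cdot2^q}$ of the $2^{2^q}$ targets. Hence $R\log(q+R)=\Omega(2^q)$, which gives $R=\Omega(2^q/q)=\Omega(N)$.
\end{proof}

\subsection{Comparison to Previous Work}

Figure~\ref{fig:compare} compares the bounds. Its second row comes from applying Lemma~\ref{lem:present}(a) directly to $C$ and counting all circuits with $2N+1$ gates. This simple teacher already improves on \citet{tl}.

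Counting all circuits cannot give more. The subcube in the proof of Theorem~\ref{thm:lower}(b) is shattered, so circuits of size $N$ have VC dimension $\Omega(N\log N)$. Learning a class of VC dimension $v$ without a teacher takes $\Omega(v/\epsilon)$ examples for small $\epsilon$ and $\delta$ \citep{ehkv}. Theorem~\ref{thm:main} falls below this limit because it counts only the hypotheses that the learner can reach when the teacher holds one particular target.

\begin{figure}[t]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}\hline
 & \textbf{Examples} & \textbf{Rounds}\\\hline
\citet{tl} & $O(N^2/\epsilon^2)$ & $O(N)$\\\hline
Lemma~\ref{lem:present}(a) alone & $O(N\log N/\epsilon)$ & $2N+1$\\\hline
Any learner without a teacher & $\Omega(N\log N/\epsilon)$ & not applicable\\\hline
Theorem~\ref{thm:main} & $O\big((n\log n+\log^6(N/\epsilon))/\epsilon\big)$ & $O(N+\log^5(1/\epsilon))$\\\hline
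Theorem~\ref{thm:lower} & $\Omega(n/\epsilon)$ & $\Omega(N)$\\\hline
\end{tabular}
\caption{Bounds for circuits of size $N$, where $n\le N\le2^n/n$ and $\delta$ is a small constant.}
\label{fig:compare}
\end{figure}

As in \citet{tl}, we count the examples drawn from the environment, and an example may be shown in many rounds. The information about the target reaches the learner through the choice of subsets, which is why the number of rounds must still grow with $N$.

\section{Conclusion}

A teacher who can only discard examples can lead every consistent AND/OR learner to a very large circuit, using a sample whose size is governed by the number of input bits. The complexity of the target is paid for almost entirely in rounds.

The result is asymptotic. We have not optimized its constants, including the exponent in the teacher's running time, and they are far too large for experiments. A factor of $\log n$ and the additive term $\log^6(N/\epsilon)$ also separate the upper and lower bounds. We leave open whether $O((n+\log(1/\delta))/\epsilon)$ examples suffice for every target.

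\end{document}
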